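# Optimal Learning Under Predictable Disagreement: Tsybakov Rates Without the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Wang and Xu recently proved that a class of VC dimension $d$ can be learned under Tsybakov noise from $\Theta((d+\log(1/\delta))/\epsilon^{2-\alpha})$ examples, removing a logarithmic factor that had stood since 2006. This noise model restricts the pointwise noise level and puts the Bayes classifier in the class. Their algorithm, however, only builds regions on which good concepts disagree. We ask whether an assumption about such regions alone gives the same rate, and how many concepts it must involve at once.

We answer both questions. We assume only that, whenever at most $k+1$ good concepts disagree on a large region, some concept predicts better than a coin flip there. The optimal sample complexity is then
$$\Theta\left(\frac{1}{\epsilon^{2-\alpha}}\left(d+\log\frac1\delta+\frac{d\log(1/\epsilon)}{k^{1-\alpha}}\right)\right).$$
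The Bernstein class condition implies the case $k=1$, and Tsybakov noise implies the case $k=\infty$. Even for $k=\infty$, our assumption admits problems on which every proper learner needs $\Omega(1/\epsilon^2)$ examples.

We also obtain matching bounds when the predictors come from a second class, of dimension $D\ge d$. In particular, if the Bayes classifier lies only in that class, the optimal sample complexity under Tsybakov noise is $\Theta(d^{1-\alpha/2}D^{\alpha/2}/\epsilon^{2-\alpha})$ for small $\epsilon$ and fixed $\delta$.

## 1 Introduction

In agnostic PAC learning, a learner receives $n$ independent examples from an unknown distribution $P$ on $\mathcal X\times\{-1,1\}$ and competes with a concept class $\mathcal H$. For a classifier $g$, let
$$\mathrm{er}(g)=P(g(X)\ne Y),\qquad \mathrm{ex}(g)=\mathrm{er}(g)-\inf_{h\in\mathcal H}\mathrm{er}(h).$$
The learner must output $g$ with $\mathrm{ex}(g)\le\epsilon$, with probability at least $1-\delta$. If $\mathcal H$ has VC dimension $d$, this takes $\Theta((d+\log(1/\delta))/\epsilon^2)$ examples, and empirical risk minimization (ERM) attains the bound [VC74, Tal94]. Faster rates require assumptions on $P$.

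**Learning with label noise.** The best known assumption is Tsybakov noise [MT99, Tsy04]. It requires that very noisy points be rare and that the Bayes classifier belong to $\mathcal H$. It implies the Bernstein class condition [BM06], which says that every good concept is close to the best one. Under either assumption, $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^{2-\alpha})$ examples suffice [MN06]. The factor $\log(1/\epsilon)$ can be replaced by the logarithm of the disagreement coefficient [GK06].

Hanneke, Wang and Xu [HWX26] removed this factor under Tsybakov noise. Their proper learner, MERIT, isolates noisy parts of the space as unions of disagreement regions of good concepts. A key lemma uses the noise condition to show that these unions are small.

**Learning under misspecification.** When the Bayes classifier is outside $\mathcal H$, low noise need not help: even deterministic labels can require $\Omega(1/\epsilon^2)$ examples [Kää06, BU14]. Improper learners recover fast rates if any two concepts differ on at most $D$ points. This holds for deterministic labels [BU14] and for bounded noise [BZ21]. For deterministic labels, the worst-case sample complexity is now known to be $\tilde\Theta(d^{2/3}D^{1/3}/\epsilon)$ [BHMS26]. Hu and Peale [HP23] instead assume that the labels are generated by a second class. They characterize learnability, with upper and lower bounds of orders $1/\epsilon^2$ and $1/\epsilon$, up to logarithms.

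These results leave open what is responsible for the rate in [HWX26]. MERIT never observes the noise at a point, nor the Bayes classifier. This suggests the following question.

> *Does the optimal Tsybakov rate follow from an assumption about disagreement regions alone? If so, how many concepts must the assumption involve at once?*

### 1.1 Our contributions

Let $\mathcal F$ be a nonempty class of classifiers, which we call *witnesses*. The basic case is $\mathcal F=\mathcal H$. The advantage over a coin flip available on a region $R\subseteq\mathcal X$ is
$$\mathrm{adv}(R)=\max\Big\{0,\ \sup_{f\in\mathcal F}\Big(\tfrac12P(X\in R)-P(f(X)\ne Y,\ X\in R)\Big)\Big\}.$$
Let $\mathrm{DIS}(h_0,\dots,h_j)$ be the set of points on which $h_0,\dots,h_j$ do not all agree.

**Definition 1 (Predictable Disagreement).** Let $a\ge1$, $\alpha\in(0,1)$ and $k\in\{1,2,\dots,\infty\}$. We write $P\in\mathrm{PD}_k(a,\alpha)$ if, for every integer $j\le k$ and all $h_0,\dots,h_j\in\mathcal H$, the region $\Delta=\mathrm{DIS}(h_0,\dots,h_j)$ satisfies
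$$P(\Delta)\le a\Big(\mathrm{adv}(\Delta)+\sum_{i=0}^j\mathrm{ex}(h_i)\Big)^{\alpha}.$$

In words, good concepts may disagree on a large region only if the labels are somewhat predictable there. The witness may change from region to region. The definition mentions neither the Bayes classifier nor the noise at any point.

For $1\le d\le D$, call $(\mathcal H,\mathcal F)$ a *$(d,D)$-pair* if $\mathrm{VC}(\mathcal H)\le d$ and, for all $h,h'\in\mathcal H$, the restriction of $\mathcal F$ to $\{h\ne h'\}$ has VC dimension at most $D$. The VC dimension of $\mathcal F$ itself may be infinite. Put
$$\psi(\xi)=\xi^{1-\alpha/2}(\xi+D)^{\alpha/2},\qquad
n_k(\epsilon,\delta)=\frac{1}{\epsilon^{2-\alpha}}\left(\psi\Big(d+\log\frac e\delta\Big)+\frac{\psi\big(d\log(e/\epsilon)\big)}{k^{1-\alpha}}\right).$$

**Informal Theorem.** *For small $\epsilon$, the optimal sample complexity under $\mathrm{PD}_k(a,\alpha)$, in the worst case over $(d,D)$-pairs, is $\Theta(n_k(\epsilon,\delta))$. The constants depend only on $a$ and $\alpha$.*

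Theorems 1 and 2 are the formal statements. They have three consequences.

1. **The Bayes classifier is not needed.** For $\mathcal F=\mathcal H$ and $k=\infty$, we obtain the bound of [HWX26] under a strictly weaker assumption. It covers Bayes classifiers that range over a class of infinite VC dimension (Example 1). It also covers problems on which MERIT, ERM and all other proper learners need $\Omega(1/\epsilon^2)$ examples (Remark 1).

2. **The logarithm fades at a precise speed.** For $D=d$ and fixed $\delta$, it disappears exactly when $k\gtrsim\log^{1/(1-\alpha)}(1/\epsilon)$. No constant level of the hierarchy suffices, even when the Bayes classifier is in $\mathcal H$.

3. **The two roles of the class have different prices.** In Tsybakov's model, one class both serves as the benchmark and contains the Bayes classifier. When two classes take these roles, their dimensions enter with exponents $1-\alpha/2$ and $\alpha/2$ (Corollary 1).

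Our learner, **P**rune **O**r **P**atch (**POP**), is given $\epsilon,\delta,d,D$ but not $a,\alpha,k$. It also certifies its answer, in the spirit of data-dependent risk bounds [Kol06] and testable learning [RV23]. On an arbitrary distribution it may decline to answer, but it returns a bad classifier with probability at most $\delta$.

**Relation to earlier techniques.** Repeatedly extracting disagreement regions, and applying a Bernstein inequality region by region, are ideas from [Han25, HWX26]; see also [HLZ24]. Averaging two good concepts and beating a coin flip where they disagree is from [BZ21, PZ21], following work on aggregation [Aud07, Men19]. What we add is that a single greedy sequence makes one of these two methods succeed at the optimal scale.

The lower bound combines sparse classes, as in [MN06], with the orthogonality of parities, as in [BFJ+94]. When $D=\mathrm{VC}(\mathcal F)$, the upper bound in Corollary 1 can also be reached, up to logarithms, through margin-dependent oracle inequalities of the kind in [Lec07]. We have not seen that rate stated, or proved optimal.

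### 1.2 Paper outline

Section 2 relates Definition 1 to the classical conditions, and Section 3 explains the argument informally. Section 4 gives the learner and its analysis. Section 5 proves the matching lower bound, and Section 6 concludes. Appendix A contains two deferred proofs, and Appendix B states the concentration inequalities we use.

## 2 Preliminaries

Logarithms are natural, and an integer is *dyadic* if it is one of $1,2,4,\dots$. We make the usual measurability assumptions. For $R\subseteq\mathcal X$, we write $P(R)$ for $P(X\in R)$. Let $\eta(x)=\mathbb E[Y\mid X=x]$, so that $\operatorname{sign}\eta$ is the Bayes classifier. For a bounded function $g$, let
$$\Gamma(g)=\tfrac12\mathbb E[Yg(X)].$$
This functional is linear. It satisfies $\Gamma(g)=\frac12-\mathrm{er}(g)$ for classifiers, and $\mathrm{adv}(R)=\max\{0,\sup_{f\in\mathcal F}\Gamma(f\mathbf 1_R)\}$. The empirical versions on a sample $S$ are $\hat P_S$ and $\hat\Gamma_S$.

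The function $\psi$ is increasing, $\psi(\xi)\ge\xi$, and $\psi(\xi)/\xi$ is decreasing. Hence $\psi$ is subadditive, and $\psi(t\xi)\le t\psi(\xi)$ for $t\ge1$.

**Definition 2 (Tsybakov Noise Condition).** For $A\ge1$, we write $P\in\mathrm{TN}_{\mathcal F}(A,\alpha)$ if the Bayes classifier is in $\mathcal F$ and $P(|\eta(X)|\le s)\le As^{\alpha/(1-\alpha)}$ for all $s>0$.

For $\mathcal F=\mathcal H$, this is the model of [HWX26], with the constant reparametrized.

**Definition 3 (Bernstein Class Condition).** This holds with parameters $(a,\alpha)$ if some $h^*\in\mathcal H$ with $\mathrm{ex}(h^*)=0$ satisfies $P(h\ne h^*)\le a\,\mathrm{ex}(h)^\alpha$ for all $h\in\mathcal H$.

**Lemma 1.**

(i) *The Bernstein class condition with parameters $(a,\alpha)$ implies $\mathrm{PD}_1(2a,\alpha)$, for any $\mathcal F$.*

(ii) *Suppose that $F=\int f\,d\nu(f)$ for a probability measure $\nu$ on $\mathcal F$, and that $P(\eta(X)F(X)\le s)\le As^{\alpha/(1-\alpha)}$ for all $s>0$. Then $P\in\mathrm{PD}_\infty(A+2,\alpha)$. In particular, $\mathrm{TN}_{\mathcal F}(A,\alpha)\subseteq\mathrm{PD}_\infty(A+2,\alpha)$.*

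The proof is in Appendix A.

**Example 1.** Let $\mathcal F=\mathcal H$ be the halfspaces in $\mathbb R^p$. Suppose that the log-odds $\log\frac{1+\eta}{1-\eta}$ equal $\sum_iw_if_i$ for halfspaces $f_i$, with $\sum_i|w_i|\le B$. This is a threshold network of unrestricted width. Suppose also that $P(|\eta|\le s)\le As$ for all $s>0$.

Then $F=B^{-1}\sum_iw_if_i$ is a mixture of halfspaces, and $\eta F\ge2\eta^2/B$. So Lemma 1(ii) applies with $\alpha=1/3$. By Theorem 1, the best halfspace can be matched to within $\epsilon$ from $O_{A,B}((p+\log(1/\delta))/\epsilon^{5/3})$ examples. We do not claim that the exponent $5/3$ is optimal for this particular model.

## 3 Technical Overview

This section is informal and ignores $\delta$.

### 3.1 Proof of concepts

Take $\mathcal F=\mathcal H$. Suppose that we hold a set $V$ of concepts with excess risk at most $\epsilon$, including a best one, and that we wish to halve $\epsilon$ using $m$ new examples.

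Fix $h_0\in V$. Choose $h_1,h_2,\ldots\in V$ greedily, so that $\{h_j\ne h_0\}$ covers as much new mass as possible. Call the newly covered piece $B_j$, and its mass $r_j$. Then $r_1\ge r_2\ge\cdots$. Moreover, outside the first $j-1$ pieces, every concept in $V$ differs from $h_0$ on mass at most $r_j$. There are two cases.

*The masses decay.* Suppose that $r_j\lesssim\epsilon^\alpha j^{\alpha-1}$ for all $j\le k$. The pieces $B_j,\dots,B_{2j-1}$ form a layer of mass at most $jr_j$. On this layer, the logarithm in the uniform Bernstein inequality is only $\log(ej)$. Summing over the layers and the remaining space, we can compare all concepts in $V$ to accuracy
$$\sum_{j<k,\ j\text{ dyadic}}\sqrt{\frac{r_jd\log(ej)}m}+\sqrt{\frac{r_kd\log(1/\epsilon)}m}
\ \lesssim\ \sqrt{\frac{\epsilon^\alpha d}{m}\Big(1+\frac{\log(1/\epsilon)}{k^{1-\alpha}}\Big)}.$$
At the claimed sample size this is a small multiple of $\epsilon$, so we can *prune* $V$.

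*The masses do not decay.* Then, for some $j\le k$, the first $j$ pieces have total mass much larger than $(j\epsilon)^\alpha$. In the model of [HWX26] this cannot happen. In ours it can, but then a witness has advantage much larger than $j\epsilon$ on the union. So it has advantage much larger than $\epsilon$ on one piece $B_i$.

On $B_i$, the concepts $h_0$ and $h_i$ average to a coin flip. Overwriting both by the witness on $B_i$ therefore improves their average by more than $\epsilon$. One of the two *patched* classifiers beats all of $\mathcal H$, and we can stop. We patch only one piece because, on the whole union, $h_0$ may already be as good as the witness.

### 3.2 Algorithmic design

The learner estimates the masses $r_j$ from a separate sample and computes the resulting error bound. It prunes if this bound is small. Otherwise it computes a lower confidence bound on the advantage available on each piece, and patches if one of these is large. Both actions are safe for every distribution. Definition 1 serves only to show that one of them is available.

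The dimension $D$ enters as follows. On a region of mass $r$, comparing concepts of total complexity $\xi$ has error $\sqrt{r\xi/m}$, while finding a witness has error $\sqrt{r(\xi+D)/m}$. When the first is $\epsilon$, the second is $u=\epsilon\sqrt{1+D/\xi}$. So patching at step $j$ needs $r\gtrsim j^{\alpha-1}u^\alpha$, and pruning must handle all smaller masses. This takes $j^{\alpha-1}\xi u^\alpha/\epsilon^2=j^{\alpha-1}\psi(\xi)/\epsilon^{2-\alpha}$ examples.

## 4 Optimal PAC Learner under Predictable Disagreement

Fix a $(d,D)$-pair, and let $c_0\ge1$ be the universal constant of Appendix B. One round takes a nonempty set $V\subseteq\mathcal H$, an accuracy $\epsilon\in(0,1]$, a confidence $\delta\in(0,1)$ and a sample size $m$. It uses
$$\ell=\log\frac e\delta,\qquad \xi_j=(d+\ell)\log(ej),\qquad \xi_*=d\log\frac e\epsilon,\qquad \phi(r,\xi)=c_0\Big(\sqrt{\frac{r\xi}m}+\frac\xi m\Big).$$
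Let $K$ be the largest dyadic integer with
$$c_0\big(2Kd\log(2em/d)+\ell\big)\le\epsilon m.\tag{1}$$
The output $\bot$ means that the learner declines to answer.

**Algorithm 1: Round$(V,\epsilon,\delta,m)$**

1. If $m<d$ or $K$ does not exist, return $\bot$. Otherwise take fresh samples $S_0,S_1,S_2$, each of size $m$.

2. **Isolate.** Pick $h_0\in V$ and set $\Delta_0=\emptyset$. For $j=1,\dots,K$, choose $h_j\in V$ maximizing $\hat P_{S_0}(\{h_j\ne h_0\}\setminus\Delta_{j-1})$, and set
$$B_j=\{h_j\ne h_0\}\setminus\Delta_{j-1},\qquad \Delta_j=\Delta_{j-1}\cup B_j,\qquad r_j=2\hat P_{S_0}(B_j)+\epsilon.$$

3. **Prune.** For dyadic $J\le K$, let
$$W_J=\sum_{j<J,\ j\text{ dyadic}}\phi(r_j,\xi_j)+\phi(r_J,\xi_J+\xi_*).$$
If $\min_JW_J\le\epsilon/16$, return
$$V'=\Big\{h\in V:\hat\Gamma_{S_1}(h)\ge\max_{h'\in V}\hat\Gamma_{S_1}(h')-\epsilon/4\Big\}.$$

4. **Patch.** For $i\le K$, choose $f_i\in\mathcal F$ maximizing $\hat\Gamma_{S_1}(f_i\mathbf 1_{B_i})$, and set
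$$G_i=\hat\Gamma_{S_1}(f_i\mathbf 1_{B_i})-\phi(r_i,D+\xi_i).$$
Select $i$ maximizing $G_i$. If $G_i-\phi(r_1,\xi_1)\le\epsilon$, return $\bot$. Otherwise return whichever of
$$g_+=f_i\mathbf 1_{B_i}+h_0\mathbf 1_{\mathcal X\setminus B_i},\qquad g_-=f_i\mathbf 1_{B_i}+h_i\mathbf 1_{\mathcal X\setminus B_i}$$
makes fewer mistakes on $S_2$.

**Algorithm 2: Prune Or Patch (POP)**, given $n$ examples and $\epsilon,\delta\in(0,1)$

1. Set $V=\mathcal H$ and $T=\lceil\log_2(1/\epsilon)\rceil$.

2. For $t=0,\dots,T-1$, run Round$(V,\epsilon_t,\delta_t,m_t)$ with
$$\epsilon_t=2^{-t},\qquad\delta_t=2^{t-T}\delta/4,\qquad m_t=\lfloor2^{(t-T)/2}n/8\rfloor.$$
If it returns a set, replace $V$ by that set. Otherwise stop and return its output.

3. Return any $h\in V$.

Since $3\sum_tm_t\le n$, there are enough fresh examples. In each round, the pieces $B_j$ are disjoint, $r_1\ge r_2\ge\cdots$, and $\Delta_j=\mathrm{DIS}(h_0,\dots,h_j)$.

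**Theorem 1.** *Let $(\mathcal H,\mathcal F)$ be a $(d,D)$-pair and let $\epsilon,\delta\in(0,1)$.*

(i) *For every $P$ and $n$, the probability that POP returns a classifier $g$ with $\mathrm{ex}(g)>\epsilon$ is at most $\delta$.*

(ii) *There is $C=C(a,\alpha)$ such that, if $P\in\mathrm{PD}_k(a,\alpha)$ and $n\ge C\,n_k(\epsilon,\delta)$, then with probability at least $1-\delta$ POP returns a classifier $g$ with $\mathrm{ex}(g)\le\epsilon$.*

**Remark 1.** Improper learning is necessary, by an example in the style of [BU14]. Let $\mathcal X=\{1,2,3\}$ and $Y\equiv1$. Let $\mathcal F=\mathcal H$ consist of the three concepts that equal $-1$ at exactly one point. For $\epsilon<1/8$, give the points masses $(\frac14\pm\epsilon,\frac14\mp\epsilon,\frac12)$.

Where two concepts disagree, the third is perfect. Also $\mathrm{adv}(\mathcal X)\ge\frac14$. So both distributions are in $\mathrm{PD}_\infty(4,\alpha)$ for every $\alpha$. A proper learner with excess risk at most $\epsilon$ must tell them apart, which takes $\Omega(1/\epsilon^2)$ examples.

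On the other hand, if the Bayes classifier is in $\mathcal H$, no classifier has negative excess risk. Lemmas 2 and 3 below then show that POP patches with probability at most $\delta$. In that case we recover a proper learner.

We now analyze a single round. Call $V$ *$\epsilon$-valid* if $\inf_{h\in V}\mathrm{ex}(h)=0$ and $\mathrm{ex}(h)\le\epsilon$ for all $h\in V$. For a round that passes step 1, the *good event* consists of four statements.

- **(G1)** For all $j\le K$ and $h\in V$, we have $P(\{h\ne h_0\}\setminus\Delta_{j-1})\le r_j$ and $P(B_j)\ge(r_j-3\epsilon)/4$.
- **(G2)** For all $h\in V$, we have $|(\hat\Gamma_{S_1}-\Gamma)(h-h_0)|\le\min_JW_J$.
- **(G3)** For all $i\le K$ and $f\in\mathcal F$, we have $|(\hat\Gamma_{S_1}-\Gamma)(f\mathbf 1_{B_i})|\le\phi(r_i,D+\xi_i)$.
- **(G4)** If step 4 selects $i$ and $R=\{h_i\ne h_0\}\setminus B_i$, then $|(\hat\Gamma_{S_2}-\Gamma)(h_0\mathbf 1_R)|\le\phi(r_1,\xi_1)$.

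**Lemma 2.** *For every $P$, the good event has probability at least $1-4\delta$.*

**Lemma 3 (Soundness).** *Suppose that $V$ is $\epsilon$-valid and the good event holds. If the round returns a set, that set is $(\epsilon/2)$-valid. If it returns a classifier $g$, then $\mathrm{ex}(g)<0$.*

**Lemma 4 (Progress).** *There is $\Lambda=\Lambda(a,\alpha)\ge1$ with the following property. Suppose that $P\in\mathrm{PD}_k(a,\alpha)$, that $V$ is $\epsilon$-valid, and that $m\ge\Lambda\,n_k(\epsilon,\delta)$. Then the round passes step 1, and on the good event it does not return $\bot$.*

We first deduce the theorem and then prove Lemmas 3 and 4. Lemma 2 is proved in Appendix A.

*Proof of Theorem 1.* Apply Lemma 2 to each round, conditionally on the earlier ones. All good events hold with probability at least $1-4\sum_t\delta_t\ge1-\delta$. The set $\mathcal H$ is $1$-valid. By Lemma 3, POP then returns $\bot$, a classifier of negative excess risk, or a member of a $2^{-T}$-valid set. Since $2^{-T}\le\epsilon$, this proves (i).

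For (ii), put $s=T-t\ge1$. Then $\epsilon_t\ge2^{s-1}\epsilon$ and $\log(e/\delta_t)\le4s\log(e/\delta)$. Since $2-\alpha\ge1$,
$$n_k(\epsilon_t,\delta_t)\le8s\,2^{-s}\,n_k(\epsilon,\delta)\le9\cdot2^{-s/2}\,n_k(\epsilon,\delta).$$
Taking $C=144\Lambda$ gives $m_t\ge\Lambda\,n_k(\epsilon_t,\delta_t)$ for every $t$. By Lemma 4, no round returns $\bot$. ∎

*Proof of Lemma 3.* Suppose that the round prunes. By (G2), the difference in $\Gamma$ between any two members of $V$ is estimated to within $\epsilon/8$. Since $\inf_V\mathrm{ex}=0$, the quantity $\max_{V}\hat\Gamma_{S_1}-\hat\Gamma_{S_1}(h)$ is within $\epsilon/8$ of $\mathrm{ex}(h)$. So $V'$ contains every $h\in V$ with $\mathrm{ex}(h)\le\epsilon/8$, and none with $\mathrm{ex}(h)>3\epsilon/8$. It is therefore $(\epsilon/2)$-valid.

Suppose that the round patches. With $R$ as in (G4),
$$g_\pm=\frac{h_0+h_i}2+f_i\mathbf 1_{B_i}\pm h_0\mathbf 1_R .$$
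The sign is chosen so that $\hat\Gamma_{S_2}(\pm h_0\mathbf 1_R)\ge0$. Apply validity to the first term, (G3) to the second and (G4) to the third. This gives
$$\Gamma(g)\ge\Big(\sup_{h\in\mathcal H}\Gamma(h)-\epsilon\Big)+G_i-\phi(r_1,\xi_1)>\sup_{h\in\mathcal H}\Gamma(h).\qquad∎$$

*Proof of Lemma 4.* Let $J$ be the largest dyadic integer with $J\le\min\{k,\epsilon^{-(1-\alpha)/2}\}$.

**Step 1: $K\ge J$.** We have $m\ge\Lambda(d+\ell)\epsilon^{\alpha-2}\ge d$, and $y\mapsto\log(2ey)/y$ decreases on $[1,\infty)$. Hence
$$\frac{2Jd\log(2em/d)+\ell}{\epsilon m}\le\frac{2\epsilon^{(1-\alpha)/2}\log(2e\Lambda/\epsilon^2)+1}{\Lambda}.$$
For large $\Lambda$, the right side is at most $1/c_0$ for all $\epsilon\in(0,1]$. So $J$ satisfies (1).

**Step 2: thresholds below which the round prunes.** For dyadic $j<J$ let $\zeta_j=\xi_j$, and let $\zeta_J=\xi_J+\xi_*$. For dyadic $j\le J$, define
$$u_j=\epsilon\sqrt{1+D/\zeta_j},\qquad\theta_j=40a\,j^{\alpha-1}u_j^\alpha,\qquad
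\omega_j=\frac1\epsilon\sqrt{\frac{\theta_j\zeta_j}{m}}=\sqrt{\frac{40a\,j^{\alpha-1}\psi(\zeta_j)}{m\,\epsilon^{2-\alpha}}}.$$
Since $j\le1/\epsilon$ and $u_j\ge\epsilon$, we have $\theta_j\ge40\epsilon$.

The properties of $\psi$ and the choice of $J$ give
$$\psi(\xi_j)\le\log(ej)\,\psi(d+\ell),\qquad
J^{\alpha-1}\psi(\xi_*)\le2k^{\alpha-1}\psi(\xi_*)+2\epsilon^{(1-\alpha)^2/2}\log(e/\epsilon)\,\psi(d).$$
The series $\sum_{j\text{ dyadic}}\sqrt{j^{\alpha-1}\log(ej)}$ converges, and $\epsilon^{(1-\alpha)^2/2}\log(e/\epsilon)$ is bounded on $(0,1]$. Therefore $\sum_j\omega_j\le C_\alpha\sqrt{a/\Lambda}$, where $C_\alpha$ depends only on $\alpha$. Choose $\Lambda$ so large that
$$\sum_j\omega_j\le\frac1{32c_0}.\tag{2}$$
Since $\zeta_j/m=\omega_j^2\epsilon^2/\theta_j\le\omega_j\epsilon$, it follows that
$$\sum_j\phi(\theta_j,\zeta_j)\le2c_0\epsilon\sum_j\omega_j\le\frac\epsilon{16}.\tag{3}$$
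If $r_j\le\theta_j$ for all dyadic $j\le J$, then $W_J\le\epsilon/16$ and the round prunes.

**Step 3: otherwise a large advantage exists.** Suppose that the round does not prune. Let $j\le J$ be the smallest dyadic integer with $r_j>\theta_j$. Define $\kappa$ by
$$\frac1j\sum_{i=1}^jr_i=\kappa\theta_j .$$
Then $\kappa>1$, because the $r_i$ are nonincreasing. For $i\le j$ we have $r_i\ge40\epsilon$, so (G1) gives $r_i/8\le P(B_i)\le r_i$. Summing over $i$,
$$5a\kappa\,(ju_j)^\alpha\le P(\Delta_j)\le\kappa j\theta_j.$$
Since $j\le k$, Definition 1 applies to $h_0,\dots,h_j$ and yields
$$\mathrm{adv}(\Delta_j)\ge(5\kappa)^{1/\alpha}ju_j-(j+1)\epsilon\ge3\kappa ju_j.$$
This is positive, so $\mathrm{adv}(\Delta_j)=\sup_f\Gamma(f\mathbf 1_{\Delta_j})$. Splitting $\Delta_j$ into its pieces gives
$$\frac1j\sum_{i=1}^j\sup_{f\in\mathcal F}\Gamma(f\mathbf 1_{B_i})\ge3\kappa u_j.\tag{4}$$
Also, $\mathrm{adv}(\Delta_j)\le P(\Delta_j)$ implies $u_j\le\theta_j$.

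**Step 4: the advantage is detected.** By definition, $\theta_j(D+\zeta_j)/m=\omega_j^2u_j^2$. Together with $u_j\le\theta_j$, this gives $(D+\zeta_j)/m\le\omega_ju_j$. Now $\phi$ is concave in its first argument, and $\xi_i\le\zeta_j$ for $i\le j$. Using (2),
$$\frac1j\sum_{i=1}^j\phi(r_i,D+\xi_i)\le\phi(\kappa\theta_j,D+\zeta_j)\le2c_0\kappa\,\omega_ju_j\le\frac{\kappa u_j}{16}.\tag{5}$$
By (G3), $G_i\ge\sup_f\Gamma(f\mathbf 1_{B_i})-2\phi(r_i,D+\xi_i)$. So (4) and (5) give $\max_iG_i\ge(3-\frac18)\kappa u_j$.

Finally, $\phi(r_1,\xi_1)\le\kappa u_j/16$. If $j=1$, this follows from (5). If $j>1$, then $r_1\le\theta_1$ and it follows from (3). Hence
$$\max_iG_i-\phi(r_1,\xi_1)>2u_j>\epsilon,$$
and the round patches. ∎

## 5 Matching Lower Bounds

Learners in this section may be improper and randomized.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $1\le d\le D$, $1\le k\le\infty$, $\delta\le1/100$ and $\epsilon\le\min\{\epsilon_0,d/D\}$. Then there is a $(d,D)$-pair such that every learner using $n\le c\,n_k(\epsilon,\delta)$ examples has excess risk above $\epsilon$ with probability greater than $\delta$, for some $P\in\mathrm{PD}_k(1,\alpha)$.*

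*The Bayes classifier of $P$ belongs to $\mathcal F$. If $D=d$, one can take $\mathcal F=\mathcal H$.*

**Corollary 1.** *Let $1\le d\le D$, $\delta\le1/100$, $\ell=\log(e/\delta)$, and let $\epsilon$ be smaller than a constant depending only on $\alpha$. In the worst case over $(d,D)$-pairs, the optimal sample complexity of competing with $\mathcal H$ under $\mathrm{TN}_{\mathcal F}(A,\alpha)$ is*
$$\Theta_{A,\alpha}\left(\min\left\{\frac{d+\ell}{\epsilon^2},\ \frac{(d+\ell)^{1-\alpha/2}(D+\ell)^{\alpha/2}}{\epsilon^{2-\alpha}}\right\}\right).$$

Both results follow from one construction. A weak signal determines the best concept. A stronger signal makes the disagreement regions predictable, but it is a parity that the learner cannot find.

**Lemma 5.** *For every $\alpha\in(0,1)$ there is $c\in(0,1)$ with the following property. Let $\delta\le1/100$, $1\le v\le d$, $N\ge2$ and $0\le D'\le D$, with $v$ and $N$ integers. Assume one of the following:*

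(a) $\xi=v\log N$;

(b) $v=1$, $N=2$ *and* $\xi=\log(1/\delta)$.

*Put $M=\min\{k+1,N\}$ and $u=\epsilon\sqrt{1+D'/\xi}$, and suppose that $Nu^\alpha\le c$. Then there are a $(d,D)$-pair and a finite family of distributions in $\mathrm{PD}_k(1,\alpha)$, with Bayes classifiers in $\mathcal F$, such that every learner using*
$$n\le c\,M^{\alpha-1}\xi u^\alpha/\epsilon^2$$
*examples has excess risk above $\epsilon$ with probability greater than $\delta$ on some member of the family. If $N=2$, the family lies in $\mathrm{TN}_{\mathcal F}(1,\alpha)$.*

*Proof of Theorem 2.* Apply Lemma 5 with $D'=D$ in three ways:

- case (a) with $(v,N)=(d,2)$;
- case (b), provided $\log(1/\delta)\ge d$;
- case (a) with $(v,N)=(d,\lfloor\epsilon^{-\alpha/4}\rfloor)$.

Each time $\xi\ge d\log2$, so $u^2\le3\epsilon^2D/d\le3\epsilon$. For small $\epsilon_0$, this gives $N\ge2$ and $Nu^\alpha\le c$.

We have $\xi u^\alpha/\epsilon^2=\psi(\xi)/\epsilon^{2-\alpha}$. Also $M=2$ in the first two applications, and $M\le2k$ in the third. By the properties of $\psi$, the largest of the resulting bounds is $\Omega_\alpha(n_k(\epsilon,\delta))$. If $D=d$, the construction below is in its first case, where $\mathcal F=\mathcal H$. ∎

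*Proof of Corollary 1.* For the upper bound, use ERM or POP, whichever has the smaller guarantee. Lemma 1(ii) allows $k=\infty$ in Theorem 1.

For the lower bound, apply Lemma 5 with $N=2$ and $\xi=\max\{d\log2,\log(1/\delta)\}$, which is of order $d+\ell$. Take $D'=\min\{D,c'\xi/\epsilon^2\}$. Then $u^2\le\epsilon^2+c'$, so $2u^\alpha\le c$ when $\epsilon$ and $c'=c'(\alpha)$ are small. If $D'=D$, the lemma gives the second term of the minimum. Otherwise $u^2\ge c'$, and it gives the first. ∎

*Proof of Lemma 5.* Let $C_1\ge3$ be a universal constant, fixed in Step 4. The constant $c$ is chosen afterwards.

**Step 1: the construction.** Put
$$r=M^{\alpha-1}(u/C_1)^\alpha,\qquad\beta=12\epsilon/r,\qquad b=\max\{1,\lfloor D'/(4v)\rfloor\}.$$
The domain consists of $v$ groups of $N$ cells, and one extra point. Each cell is a copy of $\{0,1\}^b$ and carries mass $r/v$, spread uniformly. Let $U$ be the union of the cells, so that $P(U)=Nr\le c<1$. The extra point has the remaining mass. Its label is always $1$, and every member of $\mathcal H$ and $\mathcal F$ equals $1$ there.

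For $\sigma\in[N]^v$, let $h_\sigma$ equal $1$ on cell $\sigma_i$ of group $i$, for each $i$, and $-1$ on the other cells. Let $\mathcal H=\{h_\sigma\}$. No two points of one group are shattered, so $\mathrm{VC}(\mathcal H)\le v$.

Let $w$ assign a nonconstant $\pm1$-valued parity to each cell, and let $f_w$ be the resulting classifier. On $U$, set
$$\eta=\beta h_\sigma+\gamma f_w,$$
where $\gamma$ and $\mathcal F$ are chosen as follows.

- If $D'<C_1\xi$, take $\gamma=0$ and $\mathcal F=\mathcal H$. The Bayes classifier is $h_\sigma$.
- If $D'\ge C_1\xi$, take $\gamma=12u/r\ge2\beta$ and $\mathcal F=\mathcal H\cup\{f_w\}_w$. The Bayes classifier is $f_w$.

In the second case, $b=\lfloor D'/(4v)\rfloor$ once $C_1$ is large. Two concepts disagree on at most two cells per group. On such a region, $\mathcal F$ has at most $3^v+2^{2vb}\le2^{D'}$ patterns. So in both cases we have a $(d,D)$-pair.

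Since $Mu\le Nu^\alpha\le c$, we can choose $c$ so that
$$\max\{\beta,\gamma\}\le12C_1(Mu)^{1-\alpha}\le\frac14,\qquad n\beta^2r\le144\,c\,C_1\xi\le\frac{\xi}{100}.\tag{6}$$

**Step 2: the noise conditions.** In both cases, on $U$,
$$|\eta|\ge\frac{2u}{C_1r}=2(Mr)^{(1-\alpha)/\alpha}.$$
The disagreement region $\Delta$ of at most $k+1$ concepts contains at most $M$ cells per group, so $P(\Delta)\le Mr$. Using the Bayes classifier as the witness,
$$\mathrm{adv}(\Delta)\ge(Mr)^{(1-\alpha)/\alpha}P(\Delta)\ge P(\Delta)^{1/\alpha}.$$
Thus $P\in\mathrm{PD}_k(1,\alpha)$. If $N=2$, then $P(U)=Mr$, and the same lower bound on $|\eta|$ gives $P\in\mathrm{TN}_{\mathcal F}(1,\alpha)$.

**Step 3: the best concept is not found.** Draw $\sigma$ and $w$ independently and uniformly, and let $\hat g$ be the learner's output. The function $f_wh_\sigma$ has mean zero on every cell, and $h_\sigma$ is correct at the extra point. Hence
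$$\mathrm{ex}(\hat g)\ge\Gamma(h_\sigma-\hat g)\ge\beta P(\{\hat g\ne h_\sigma\}\cap U)-\frac\gamma2\int_Uf_w\hat g\,dP.\tag{7}$$

We use a change of measure. Suppose that two regression functions $\eta,\eta'$, with the same marginal, differ only where both are at most $\frac12$ in absolute value. The likelihood ratio of one example has second moment
$$1+\int\frac{(\eta-\eta')^2}{1-\eta'^2}\,dP\le1+2\|\eta-\eta'\|_2^2,$$
where the integral is over the set on which they differ. By Cauchy–Schwarz, every statistic $Z$ of the sample and the learner's randomness satisfies
$$\mathbb E_\eta|Z|\le\sqrt{\mathbb E_{\eta'}Z^2}\ \exp\big(n\|\eta-\eta'\|_2^2\big).\tag{8}$$
In our applications, $\|\eta-\eta'\|_2$ does not depend on $(\sigma,w)$. By Jensen's inequality, (8) then also holds with both expectations averaged over $(\sigma,w)$.

Let $\hat\sigma$ minimize $P(\{\hat g\ne h_{\hat\sigma}\}\cap U)$. Let $E$ be the event that $\hat\sigma$ and $\sigma$ agree in more than $3v/4$ coordinates. Outside $E$ we have $P(h_{\hat\sigma}\ne h_\sigma)\ge r/2$. By the triangle inequality, the first term in (7) is then at least $\beta r/4=3\epsilon$.

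Compare with $\eta'=-\beta+\gamma f_w$ on $U$, under which $\hat\sigma$ is independent of $\sigma$. By (6), $n\|\eta-\eta'\|_2^2=4n\beta^2r\le\xi/25$.

In case (a), Chernoff's bound gives
$$\Pr\nolimits_{\eta'}(E)\le e^{-v\,\mathrm{kl}(3/4,\,1/N)}\le e^{-\xi/6},$$
where $\mathrm{kl}$ is the binary relative entropy. The last step uses $\mathrm{kl}(\frac34,\frac12)>0.13$ for $N=2$, and $\mathrm{kl}(\frac34,\frac1N)\ge\frac34\log N-0.57$ for $N\ge3$. By (8), $\Pr_\eta(E)\le e^{-\xi/24}\le2^{-1/24}$. So $\Pr_\eta(E^c)>2/100$.

In case (b), $\Pr_{\eta'}(E^c)=\frac12$. Applying (8) with $\eta$ and $\eta'$ exchanged gives $\Pr_\eta(E^c)\ge\frac14\delta^{2/25}>2\delta$.

**Step 4: the parities are not found.** The last term of (7) vanishes if $\gamma=0$, so assume that $\kappa=D'/\xi\ge C_1$. Fix a cell, and let $Z$ be the average of $f_w\hat g$ over it. Obtain $\eta'$ from $\eta$ by deleting the term $\gamma f_w$ on this cell.

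Under $\eta'$, the output is independent of this cell's parity. Parseval's identity gives
$$\mathbb E_{\eta'}Z^2\le\frac1{2^b-1}\le4\cdot2^{-D'/(4v)}.$$
By (6),
$$n\|\eta-\eta'\|_2^2=\frac{n\beta^2r(1+\kappa)}v\le\frac{D'}{50v}.$$
So (8) yields $\mathbb E_\eta|Z|\le2e^{-D'/(16v)}$. Summing over the $vN$ cells and applying Markov's inequality,
$$\Pr\nolimits_\eta\Big(\frac\gamma2\int_Uf_w\hat g\,dP>\epsilon\Big)\le12\sqrt{1+\kappa}\;Ne^{-D'/(16v)}.$$
The right side equals $12\sqrt{1+\kappa}\,N^{1-\kappa/16}$ in case (a), and $24\sqrt{1+\kappa}\,\delta^{\kappa/16}$ in case (b). Fix $C_1$ so large that, for all $\kappa\ge C_1$, these are at most $1/100$ and $\delta$ respectively.

By Steps 3 and 4, the right side of (7) is at least $2\epsilon$ with probability greater than $\delta$. This holds on average over $(\sigma,w)$, and hence for some fixed $(\sigma,w)$. ∎

## 6 Conclusion and Future Works

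The optimal Tsybakov rate requires neither a pointwise noise condition nor a well-specified class. It is enough that the labels be predictable wherever polylogarithmically many good concepts disagree. We determined, up to constants, how the sample complexity grows when fewer concepts are covered or when the witnesses are more complex.

Our lower bound concerns the worst pair with given dimensions. Particular pairs may be easier, as the exponent $1/3$ of [BHMS26] for deterministic labels suggests, and a characterization for each pair is open. Our constants deteriorate as $\alpha\to1$, and we make no claim at that endpoint. POP takes $\epsilon$ and $\delta$ as inputs and is not computationally efficient in general. Finally, region isolation is also central in active learning [Han25], so it would be interesting to determine how the label complexity depends on $k$.

## A Omitted proofs in Sections 2 and 4

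*Proof of Lemma 1.* For (i), the triangle inequality gives
$$P(h_0\ne h_1)\le a\,\mathrm{ex}(h_0)^\alpha+a\,\mathrm{ex}(h_1)^\alpha\le2a\big(\mathrm{ex}(h_0)+\mathrm{ex}(h_1)\big)^\alpha.$$

For (ii), letting $s\to0$ shows that $\eta F>0$ almost surely. For any region $R$,
$$\mathbb E[\eta F\mathbf 1_R]=2\int\Gamma(f\mathbf 1_R)\,d\nu(f)\le2\,\mathrm{adv}(R).$$
By Markov's inequality, $P(R)\le As^{\alpha/(1-\alpha)}+2\,\mathrm{adv}(R)/s$ for all $s>0$. Take $s=\mathrm{adv}(R)^{1-\alpha}$, or let $s\to0$ if $\mathrm{adv}(R)=0$. This gives $P(R)\le(A+2)\,\mathrm{adv}(R)^\alpha$. For the last claim, let $F$ be the Bayes classifier. ∎

*Proof of Lemma 2.* We show that (G1) fails with probability at most $\delta$. We then show that, given any $S_0$ satisfying (G1), each other statement fails with probability at most $\delta$.

**(G1).** Consider all sets of the form
$$\{g_K\ne g_0\}\setminus\bigcup_{0<i<K}\{g_i\ne g_0\},\qquad g_0,\dots,g_K\in\mathcal H.$$
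Repetitions are allowed, so this family contains every set in (G1). By Sauer's lemma, it has at most $(2em/d)^{d(K+1)}$ traces on $2m$ points. By Lemma 6 and (1), with probability at least $1-\delta$, every set $B$ in the family satisfies
$$P(B)\le2\hat P_{S_0}(B)+\epsilon,\qquad\hat P_{S_0}(B)\le2P(B)+\epsilon.$$
The first inequality and the greedy choice of $h_j$ give the first part of (G1). The second inequality gives $r_j\le4P(B_j)+3\epsilon$.

Now condition on such an $S_0$. This fixes all $h_j,B_j,r_j$, and a dyadic $J$ minimizing $W_J$.

**(G2).** Partition $\mathcal X$ into the layers $U_j=B_j\cup\dots\cup B_{2j-1}$, for dyadic $j<J$, and $U_J=\mathcal X\setminus\Delta_{J-1}$. By (G1), $P(\{h\ne h_0\}\cap U_j)\le r_j$ for every $h\in V$ and every layer. Also $P(U_j)\le jr_j$ for $j<J$.

Apply Lemma 7 on each layer, with $g_0=h_0$, $r=r_j$ and $z=\ell+\log j$.

- For $j<J$, take $\pi=jr_j$. The complexity term is $d\log(ej)+z\le\xi_j$.
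- For $j=J$, take $\pi=\max\{1,r_J\}\le r_J/\epsilon$. The complexity term is at most $\xi_*+\xi_J$.

The resulting bounds sum to $W_J$. The total failure probability is at most $e^{-\ell}\sum_{j\text{ dyadic}}1/j\le\delta$.

**(G3).** Since $B_i\subseteq\{h_i\ne h_0\}$, the class $\mathcal F$ has VC dimension at most $D$ on $B_i$. Apply Lemma 7 on $B_i$, with $g_0=0$, $\pi=r=r_i$ and $z=\ell+2\log i\le\xi_i$. The total failure probability is at most $e^{-\ell}\sum_ii^{-2}\le\delta$.

**(G4).** Condition also on $S_1$, which fixes $R$. By (G1), $P(R)\le r_1$. Apply Lemma 7 on $R$ to the class $\{h_0\}$ and the sample $S_2$, with $g_0=0$, $\pi=r=r_1$ and $z=\ell$. ∎

## B Concentration Inequalities

Both lemmas below are known. In each, $S$ consists of $m$ independent examples, and $c_0\ge1$ is a sufficiently large universal constant.

**Lemma 6 (Relative Deviations; [VC74], see [BBL05, Theorem 5.1]).** *Let $\mathcal B$ be a family of sets with at most $\Pi$ traces on any $2m$ points. Put $\rho=c_0(\log\Pi+\log(e/\delta))/m$. With probability at least $1-\delta$, every $B\in\mathcal B$ satisfies*
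$$P(B)\le2\hat P_S(B)+\rho,\qquad\hat P_S(B)\le2P(B)+\rho.$$

**Lemma 7 (Uniform Bernstein Inequality on a Region; cf. [HWX26, Appendix B]).** *Let $U\subseteq\mathcal X$ satisfy $P(U)\le\pi$, and let $0<r\le\pi$ and $z\ge1$. Let $\mathcal C$ be a class of classifiers with VC dimension at most $v$ on $U$, where $v\ge1$. Fix $g_0:\mathcal X\to\{-1,0,1\}$. With probability at least $1-e^{-z}$, every $g\in\mathcal C$ with $P(\{g\ne g_0\}\cap U)\le r$ satisfies*
$$\big|(\hat\Gamma_S-\Gamma)\big((g-g_0)\mathbf 1_U\big)\big|\le c_0\Big(\sqrt{\frac{r\xi}m}+\frac\xi m\Big),\qquad\text{where }\xi=v\log\frac{e\pi}r+z.$$

*Proof.* Assume that $P(U)>0$, and let $Z$ be the supremum of the left side. The functions $(x,y)\mapsto\frac12y(g-g_0)(x)\mathbf 1_U(x)$ have envelope $\mathbf 1_U$ and second moments at most $\sigma^2=\min\{r,P(U)\}$.

By Haussler's bound [Hau95], for every probability measure $Q$ and $t\in(0,1)$, they have an $L_2(Q)$ cover of radius $t\|\mathbf 1_U\|_{L_2(Q)}$ and size at most $(C/t)^{2v}$, with $C$ universal. For such classes, the local maximal inequality ([GK06, Theorem 3.1], [VW11, Theorem 2.1]) gives
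$$\mathbb EZ\lesssim\sqrt{\frac{\sigma^2L}m}+\frac Lm,\qquad L=v\log\frac{eP(U)}{\sigma^2}\le v\log\frac{e\pi}r.$$
Bousquet's inequality [Bou02] gives $Z\lesssim\mathbb EZ+\sqrt{\sigma^2z/m}+z/m$ with probability at least $1-e^{-z}$. Combining the two bounds with $\sigma^2\le r$ proves the claim. ∎

## References

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[BBL05] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[BHMS26] S. Ben-David, S. Hanneke, F. Mansouri and A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

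[BM06] P. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 2006.

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.

[BU14] S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. *COLT*, 2014.

[BZ21] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[GK06] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 2006.

[Han25] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

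[HLZ24] S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.

[HP23] L. Hu and C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*, 2023.

[HWX26] S. Hanneke, H. Wang and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[Kää06] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[Kol06] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 2006.

[Lec07] G. Lecué. Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, 2007.

[Men19] S. Mendelson. An unrestricted learning procedure. *Journal of the ACM*, 2019.

[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[MT99] E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 1999.

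[PZ21] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.

[RV23] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

[Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

[VC74] V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

[VW11] A. van der Vaart and J. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 2011.
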